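\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\hm}{\underline{h}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{{\LARGE \textbf{Affine Moment Closure for the Chemical Master Equation: Convergence on Finite Horizons and Instability under Switching}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment closure replaces the Chemical Master Equation (CME) by a small system of equations for its first $n$ moments. We ask whether a closure function that is fixed without knowledge of the reaction rates can be made arbitrarily accurate by raising $n$. We consider mass-action networks with bounded time-varying rates, reactions of order at most two, no creation of mass by bimolecular reactions, and initial counts at most proportional to the volume. The state space may be infinite. We prove that, on a given finite horizon, a closed-form affine closure approximates the low-order moments of the concentrations with error $Ce^{-cn}$. The constants do not depend on the volume, the rates, or the initial distribution. This holds at every volume for replication-free networks, a class that contains standard enzymatic and gene regulatory models, and above a horizon-dependent volume for the remaining networks. No closure converges faster than geometrically, uniformly in the volume, and the normal closure can diverge under the same assumptions. We also show that the finite horizon is essential. For a fixed three-species network, every time-invariant affine closure of order $n\geq 3$ is exponentially unstable under switching of the rates once the volume exceeds a fixed power of $n$, while a nonlinear closure remains bounded.
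\end{abstract}

\section{Introduction}

The molecule counts in a biomolecular reaction network are random, and their distribution obeys the Chemical Master Equation (CME). Since the CME has one equation for each state, it is common to work with a few moments instead. A bimolecular reaction, however, couples the moments of order $n$ to those of order $n+1$. A Moment Closure Function (MCF) breaks this chain by expressing the latter through the moments of order at most $n$.

Many MCFs are in use. Examples are the normal closure \cite{whittle}, derivative matching \cite{singh}, and entropy maximization \cite{smadbeck}. Much of their appeal is that one formula serves all networks. Their accuracy has been studied at fixed low order through the system-size expansion \cite{grima}, and they are known to give unphysical predictions in some regimes \cite{schnoerr}. Guarantees are available for schemes of other kinds. Semidefinite programs enclose the moments \cite{dowdy,sakurai}, and the convergent scheme of \cite{wagner} is driven by simulation data. Spectral methods for a given CME are analyzed in \cite{deuflhard,engblom}, and Charlier closures of birth--death processes in \cite{pender}. For a class of uniformly elliptic diffusions on a torus, algebraic convergence of Fourier moment closures was recently proved in \cite{bal}. We know of no MCF for which convergence, uniformly in the volume, has been proved for general bimolecular networks.

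Our starting point is the Robust Moment Closure of Naghnaeian and Del Vecchio \cite{rmc}. For bounded molecule counts, they show that an affine MCF estimates the $(n+1)$-th moments as well as any nonlinear one in the worst case. Their MCF does not depend on the rates, which may vary in time, and it is found from a linear program as large as the state space. They bound the resulting error by the gain of the closed linear system. That gain is not estimated, so two questions remain. Can a rate-independent affine MCF make the error small at an order that does not grow with the molecule counts? And are affine MCFs still as good as nonlinear ones once they are placed in the dynamics? In this paper, we answer both questions.

\begin{description}
\item[(a)] On a finite horizon, a closed-form affine MCF converges geometrically in $n$, uniformly in the volume (Theorem \ref{thm:main}). We assume bounded rates, initial counts at most proportional to the volume, and reactions of order at most two, of which the bimolecular ones create no mass. No bound on the later counts is needed. If the network is not replication-free, we also require the volume to exceed a horizon-dependent threshold.

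\item[(b)] On an infinite horizon, affine MCFs are not optimal. For one three-species network at large volume, each time-invariant affine MCF of order $n\geq3$ is destabilized by switching the rates, while a piecewise affine MCF is not (Theorem \ref{thm:nogo}).
\end{description}

The MCF in (a) truncates an expansion in the Meixner polynomials of a geometric distribution. Such truncations are classical in population balances \cite{hulburt} and polymer kinetics \cite{wulkow}. Our contribution is the convergence theorem and the choice of scale behind it: the mean of the reference distribution is not fitted to the solution, but shrinks as $n$ grows. All proofs are collected in the Appendix.

\section{Preliminaries}

For $s,\alpha\in\mathbb{Z}_{\geq0}^q$, we write $|s|=\sum_is_i$, $(s)_\alpha=\prod_is_i(s_i-1)\cdots(s_i-\alpha_i+1)$, and $\binom s\alpha=\prod_i\binom{s_i}{\alpha_i}$. Inequalities between vectors are entrywise. The unit vectors are $e_i$, and $\Delta_if(s)=f(s+e_i)-f(s)$. The space of polynomials of total degree at most $n$ is $\PP_n$. For a signed measure $\nu$ on $\mathbb{Z}_{\geq0}^q$, we write $\nu(f)=\sum_s\nu(s)f(s)$.

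Consider $q$ species and $J$ reactions in a volume $\Omega\geq1$. Reaction $j$ consumes $\gamma_j^-\in\mathbb{Z}_{\geq0}^q$ and produces $\gamma_j^+\in\mathbb{Z}_{\geq0}^q$, so that it changes the state by $\gamma_j=\gamma_j^+-\gamma_j^-$. Its propensity is
\begin{equation*}
a_j(t,s)=k_j(t)\,\Omega^{1-|\gamma_j^-|}(s)_{\gamma_j^-}.
\end{equation*}
We call it an inflow, monomolecular, or bimolecular if $|\gamma_j^-|$ is $0$, $1$, or $2$. The vector of counts $S(t)$ is the Markov process with generator
\begin{equation*}
L_tf(s)=\sum_{j=1}^Ja_j(t,s)\left[f(s+\gamma_j)-f(s)\right].
\end{equation*}
Its distribution solves the CME $\dot P_t=L_t^*P_t$. We fix a horizon $T>0$ and make two assumptions.

\begin{assumption}
\label{as:1}
All reactions have $|\gamma_j^-|\leq2$, the rates $k_j:[0,T]\to[0,1]$ are piecewise continuous, and $|S(0)|\leq\Omega$ almost surely.
\end{assumption}

\begin{assumption}
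\label{as:2}
There is a continuously differentiable $h:[0,T]\to\mathbb{R}_{>0}^q$, called a weight, such that $h^T\gamma_j\leq0$ for each bimolecular reaction and
\begin{equation}
\dot h_i+\sum_{j:\gamma_j^-=e_i}k_j\left(e^{h^T\gamma_j}-1\right)\leq0,\quad i=1,\dots,q.
\label{eq:weight}
\end{equation}
We write $\hm=\min_{i,t}h_i(t)$.
\end{assumption}

Any other bounds on $k_j$ and $|S(0)|/\Omega$ reduce to those of Assumption \ref{as:1} by a change of units. Assumption \ref{as:2} only asks that bimolecular reactions create no mass, as the next lemma shows. A condition of this type is also used in \cite{gauckler}.

We call a network \emph{replication-free} if there are vectors $c^1,\dots,c^m\in\mathbb{R}_{\geq0}^q$, with an entrywise positive sum, that have the two properties below. We read $c_i^l$ as the amount of component $l$ in species $i$, and say that reaction $j$ creates component $l$ if $\gamma_j^Tc^l>0$. First, no bimolecular reaction creates a component. Second, a monomolecular reaction creates component $l$ only if its reactant contains a component $l'<l$.

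Networks that conserve a positive mass, with arbitrary inflows and outflows added, are replication-free with $m=1$. Gene networks with first-order transcription and translation, and with arbitrary binding, unbinding and degradation, are replication-free with the components DNA, RNA and protein. A network containing $X\to2X$ is not.

\begin{lemma}
\label{lem:weight}
If some $c\in\mathbb{R}_{>0}^q$ satisfies $c^T\gamma_j\leq0$ for all bimolecular reactions, then $h=e^{-\zeta t}c$ is a weight for all large $\zeta$. A replication-free network has weights with $\hm$ arbitrarily large, and these can be taken constant if $m=1$. In both cases, $h$ is independent of the rates.
\end{lemma}

\section{Basic Setup}

Let $\mu_i$ be the vector of the moments $\EE[S^\alpha]$ with $|\alpha|=i$, and let $E_n$ stack $\mu_1,\dots,\mu_n$. Since $L_t$ maps $\PP_n$ into $\PP_{n+1}$,
\begin{equation*}
\dot E_n=A(t)E_n+b(t)\mu_{n+1}+b_0(t).
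\end{equation*}
An MCF $\phi$ of order $n$ gives the closed system
\begin{equation}
\frac{d}{dt}\hat E_n=A\hat E_n+b\,\phi(\hat E_n)+b_0,\quad\hat E_n(0)=E_n(0).
\label{eq:closed}
\end{equation}
We denote the blocks of $\hat E_n$ by $\hat\mu_i$. The MCF is affine if $\phi(E)=KE+K_0$, and time-invariant if $K$ and $K_0$ do not depend on $t$. Errors are measured in units of concentration, that is, by $\Omega^{-i}\|\mu_i-\hat\mu_i\|_{l_\infty}$.

Two examples show what can be expected. Both networks are replication-free and satisfy Assumption \ref{as:1}. The first rules out convergence that is faster than geometric.

\begin{proposition}
\label{prop:lower}
Consider $2X\to\emptyset$ with $k=1/2$. Take any estimate of $\EE[S(1)]/\Omega$ that depends on the initial distribution only through $E_n(0)$. The limit superior, as $\Omega\to\infty$, of its worst-case error over initial distributions is at least $(4e)^{-n-1}$.
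\end{proposition}

The second shows that convergence is not automatic. The normal closure of order $n$ sets the cumulants of order $n+1$ to zero.

\begin{proposition}
\label{prop:normal}
Consider $X_1+X_2\to X_1$ with $k=1$. Let $\Omega$ be even, $S_2(0)=\Omega/2$, and $S_1(0)$ be uniform on $\{0,\Omega/2\}$. There is a $T$, independent of $\Omega$, such that for all large odd $n$ the normal closure has error at least $2^n$ in $\EE[S_2(t)]/\Omega$ at some $t\leq T$.
\end{proposition}

\section{Meixner Moment Closure}

Given a weight $h$ and a number $\eta\in(0,1]$, define
\begin{equation*}
\lambda_i(t)=\frac1{e^{\eta h_i(t)}-1},\quad i=1,\dots,q.
\end{equation*}
For each $\alpha$ with $|\alpha|=n+1$, we make the replacement
\begin{equation}
\EE\binom S\alpha\approx-\sum_{\substack{\beta\leq\alpha\\ \beta\neq\alpha}}\binom\alpha\beta(-\lambda)^{\alpha-\beta}\,\EE\binom S\beta.
\label{eq:mcf}
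\end{equation}
This defines an affine MCF, which is time-invariant if $h$ is constant. For example, with one species and $n=2$,
\begin{equation*}
\EE\binom S3\approx3\lambda\,\EE\binom S2-3\lambda^2\,\EE[S]+\lambda^3.
\end{equation*}

\subsection{Error Quantification}

The following theorem is our main result.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and fix $d\geq1$. There is an $R_0\geq1$ such that, for each $R\geq R_0$, there is a $C$ with the following property. Suppose that
\begin{equation}
\Omega\geq R\qquad\text{or}\qquad\hm\geq20+64qJT.
\label{eq:cases}
\end{equation}
Then, for every $n\geq d$, the MCF (\ref{eq:mcf}) with
\begin{equation}
\eta=\min\left\{1,\frac n{R\Omega}\right\}
\label{eq:eta}
\end{equation}
satisfies, for $i=1,\dots,d$,
\begin{equation*}
\sup_{t\in[0,T]}\Omega^{-i}\left\|\mu_i(t)-\hat\mu_i(t)\right\|_{l_\infty}\leq Ce^{-n/R}.
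\end{equation*}
The constant $R_0$ depends only on $q$, $J$, $\max_j|\gamma_j^+|$, $h$, $T$ and $d$. The constant $C$ depends only on these and on $R$.
\end{theorem}

By Lemma \ref{lem:weight}, a replication-free network has a weight that meets the second condition in (\ref{eq:cases}), so every volume is covered. In either case, accuracy $\epsilon$ requires $O(\log^q(1/\epsilon))$ linear differential equations, however many molecules are present. The initial distribution may be deterministic or multimodal, and the network may be multistable or oscillatory.

\begin{remark}
One MCF serves all networks that share the data listed in the theorem. For instance, fix $q$, $J$, $T$, $d$ and a bound on $|\gamma_j^+|$, and let $\Omega\geq R$. Taking $c=\mathbf 1$ in Lemma \ref{lem:weight}, we get a single MCF for all networks whose bimolecular reactions have at most two products.
\end{remark}

The proof balances two exponents. An energy estimate shows that the closed system amplifies errors by about $e^{\Lambda_0n/R}$, where $\Lambda_0$ does not depend on $R$. On the other hand, the conditional moments can be approximated by polynomials of degree $n$ in the current state with weighted error $e^{-\Lambda n/R}$, and $\Lambda$ can be made as large as we wish by increasing $R$.

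\subsection{Affine versus Nonlinear Closure on Long Horizons}

The constants in Theorem \ref{thm:main} depend on $T$. We now show that no choice of constant $K$ and $K_0$ gives a bound that is uniform in time and in the rates. Let $\mathcal N$ be the network on three species with the following modes, where $i\neq j$:
\begin{enumerate}
\item autocatalysis, $X_i+X_j\to2X_i$;
\item conversion, $X_i\to X_j$;
\item flow, $\emptyset\to X_i$ together with $X_l\to\emptyset$ for $l=1,2,3$.
\end{enumerate}
A \emph{schedule} switches finitely many times among these fifteen modes. The reactions of the active mode have rate $1$, and the others have rate $0$. Let $\mathcal N_0$ be the same network without the flow modes, with $\Omega$ an integer, and with $s_3=\Omega-s_1-s_2$ eliminated from the moments equation. Thus $\mathcal N_0$ has bounded counts and polynomial propensities, as required in \cite{rmc}.

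Let $\mathcal E_\phi(T)$ be the supremum of the error in $\EE[S_1(T)]/\Omega$ over all schedules and all deterministic initial states. These states satisfy $|s|\leq\Omega$ for $\mathcal N$, and $|s|=\Omega$ for $\mathcal N_0$. The true value always lies in $[0,1]$.

\begin{theorem}
\label{thm:nogo}
There is an absolute constant $c_0$ such that the following holds for $n\geq3$ and $\Omega\geq n^{c_0}$. For both $\mathcal N$ and $\mathcal N_0$, every time-invariant affine MCF $\phi$ of order $n$ satisfies
\begin{equation*}
\limsup_{T\to\infty}\frac1T\log\mathcal E_\phi(T)\geq n^{-c_0}.
\end{equation*}
For $\mathcal N_0$, there is a continuous piecewise affine MCF of order $n$ with $\mathcal E_\phi(T)\leq1$ for all $T$.
\end{theorem}

The affine MCF here may be tailored to the network and the volume. Only the schedule is unknown to it. In particular, for $\mathcal N_0$, the gain in the error bound of \cite{rmc} is unbounded over schedules and horizons for every $K$. The optimality of affine MCFs proved there therefore does not carry over to the closed dynamics.

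\section{Conclusion}

We studied affine MCFs that are chosen independently of the reaction rates. Under Assumptions \ref{as:1} and \ref{as:2} and condition (\ref{eq:cases}), the explicit MCF (\ref{eq:mcf}) converges geometrically on a finite horizon, uniformly in the volume. At large volume, no time-invariant affine MCF of order three or more is stable under all schedules of a simple network. Three questions remain open. We do not know whether (\ref{eq:mcf}) converges for networks with replication at small volume. The constant $R_0$ from our proof is very large, and we have not tried to optimize it. Finally, we do not know whether Theorem \ref{thm:nogo} has an analogue for unknown constant rates.

\section*{APPENDIX}

\subsection*{Proof of Lemma \ref{lem:weight}}

By convexity,
\begin{equation}
e^{\epsilon y}-1\leq\epsilon(e^y-1),\quad y\in\mathbb R,\ \epsilon\in[0,1].
\label{eq:convex}
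\end{equation}
Taking $\epsilon=e^{-\zeta t}$, we see that (\ref{eq:weight}) holds once $\zeta\min_ic_i\geq\sum_je^{c^T\gamma_j}$.

For a replication-free network, let $h=\sum_l\left(H+\zeta_l(T-t)\right)c^l$, with $H>0$ arbitrary, $\zeta_l\geq0$ and $\zeta_m=0$. Let $l$ be the lowest component of species $i$. Then $\dot h_i\leq-\zeta_lc_i^l$. The monomolecular reactions of this species create only components above $l$. Hence the sum in (\ref{eq:weight}) has an upper bound that does not involve $\zeta_1,\dots,\zeta_l$, and it is nonpositive if $l=m$. It remains to choose $\zeta_{m-1},\dots,\zeta_1$ large, in this order.

\subsection*{Proof of Theorem \ref{thm:main}}

The letter $C$ denotes constants with the dependence allowed in the theorem. Constants with a subscript do not depend on $R$. Put
\begin{equation*}
\theta=n/R,\qquad\kappa=\eta\hm/4.
\end{equation*}
By (\ref{eq:eta}), $1/R\leq\eta\Omega\leq\theta$. Fix $t_*\leq T$ and $f(s)=(s/\Omega)^\alpha$ with $|\alpha|\leq d$. Define
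\begin{equation*}
U_{t,t'}\varphi(s)=\EE[\varphi(S(t'))\mid S(t)=s],\quad u_t=U_{t,t_*}f.
\end{equation*}

By Assumption \ref{as:2}, $W=e^{h(t)^Ts}$ satisfies $(\partial_t+L_t)W\leq C_0\Omega W$, since only inflows contribute positively. We stop the process when it leaves a finite set, and apply Gronwall's and Fatou's lemmas. This shows that the process does not explode and, after enlarging $C_0$, that
\begin{equation}
\EE\left[e^{\hm|S(t')|}\mid S(t)=s\right]\leq e^{C_0(|s|+\Omega)}.
\label{eq:exp}
\end{equation}
In particular, Dynkin's formula holds for polynomials. By Jensen's inequality, the conditional mean of $\exp(\hm|S(t')|/(|s|+\Omega))$ is at most $e^{C_0}$. Enlarging $C_0$ again,
\begin{equation}
|u_t(s)|\leq C_0(1+|s|/\Omega)^d.
\label{eq:ugrowth}
\end{equation}
Conditioning on the first jump gives $\partial_tu_t=-L_tu_t$.

\medskip\noindent\emph{Step 1: Meixner polynomials.}
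For $\rho\in(0,1)$, the orthonormal polynomials of the distribution $(1-\rho)\rho^s$ are
\begin{equation*}
M_k(s)=\rho^{k/2}\sum_{l\leq k}\binom kl\binom sl\left(-\frac{1-\rho}\rho\right)^l.
\end{equation*}
Their generating function and recurrence are \cite[Sec.~9.10]{koekoek}
\begin{align}
\sum_kM_k(s)z^k&=\frac{\rho^{-s/2}}{1-\sqrt\rho z}\left(\frac{\sqrt\rho-z}{1-\sqrt\rho z}\right)^s,\label{eq:gen}\\
(1-\rho)sM_k&=(k+\rho k+\rho)M_k\notag\\
&\quad-\sqrt\rho\left[(k+1)M_{k+1}+kM_{k-1}\right].\notag
\end{align}
From (\ref{eq:gen}), $\Delta M_k=-(1-\rho)\sum_{l<k}\rho^{(k-l-2)/2}M_l$. The fraction in parentheses in (\ref{eq:gen}) has modulus at most one on the unit disc. So Cauchy's estimate on $|z|=k/(k+1)$ gives $|M_k(s)|\leq e(k+1)\rho^{-s/2}$.

Now let $\rho_i=e^{-\eta h_i(t)}$ and $\pi_t(s)=\prod_i(1-\rho_i)\rho_i^{s_i}$. Note that $1-\rho_i$ is comparable to $\eta$. Let $\|\cdot\|$ be the norm of $l_2(\pi_t)$. The products $M_\beta=\prod_iM_{\beta_i}(s_i)$ with $|\beta|\leq m$ form an orthonormal basis of $\PP_m$. Hence, for $p\in\PP_m$ and $m\geq1$,
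\begin{gather}
\|s_ip\|\leq\frac{4(m+1)}{1-\rho_i}\|p\|,\quad\|\Delta_ip\|\leq C\eta m\|p\|,\label{eq:inverse}\\
|p(s)|\leq Cm^Ce^{\eta h^Ts/2}\|p\|.\label{eq:point}
\end{gather}

There is a unique $v_t\in\PP_n$ such that $\nu_t=v_t\pi_t$ has total mass one and moments $\hat E_n(t)$. The MCF (\ref{eq:mcf}) states that $M_\beta$ has mean zero for $|\beta|=n+1$, and this is true under $\nu_t$. Thus (\ref{eq:closed}) is equivalent to
\begin{equation}
\dot\nu_t(p)=\nu_t(L_tp),\quad\nu_0(p)=P_0(p),\quad p\in\PP_n.
\label{eq:galerkin}
\end{equation}

\medskip\noindent\emph{Step 2: Stability.}
Take $p=v_t$ in (\ref{eq:galerkin}) and use $2vLv\leq L(v^2)$. This gives
\begin{align*}
\frac d{dt}\|v\|^2&=2\sum_s\pi\,vLv-\sum_sv^2\dot\pi\\
&\leq\sum_sv^2\,(L^*\pi-\dot\pi).
\end{align*}
The propensities are nondecreasing on $\mathbb{Z}_{\geq0}^q$, and $s-\gamma_j\leq s+\gamma_j^-$. Therefore,
\begin{multline*}
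\frac{L^*\pi-\dot\pi}\pi\leq\sum_j\left[a_j(t,s+\gamma_j^-)e^{\eta h^T\gamma_j}-a_j(t,s)\right]\\
+\eta\dot h^Ts-\eta\dot h^T\lambda.
\end{multline*}
The last term is bounded, and an inflow contributes $O(\eta\Omega)$. By (\ref{eq:convex}) and (\ref{eq:weight}), the monomolecular reactions together with $\eta\dot h^Ts$ contribute at most a constant. A bimolecular reaction has $e^{\eta h^T\gamma_j}\leq1$, so the quadratic terms cancel and it contributes at most $(4|s|+2)/\Omega$. With (\ref{eq:inverse}), we obtain
\begin{equation*}
\frac d{dt}\|v\|^2\leq\left[C_0(1+\eta\Omega)+\frac{16qJ(n+1)}{\Omega(1-e^{-\eta\hm})}\right]\|v\|^2.
\end{equation*}
Moreover, $\|v_0\|^2=P_0(v_0)\leq Cn^Ce^{C_0\eta\Omega}\|v_0\|$ by (\ref{eq:point}). Consequently, $\|v_t\|\leq Cn^CG$, where
\begin{equation}
G=\exp\left(C_1\eta\Omega+\frac{8qJT(n+1)}{\Omega(1-e^{-\eta\hm})}\right).
\label{eq:G}
\end{equation}
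We may assume $C_1\geq\hm$.

\medskip\noindent\emph{Step 3: Reduction to polynomial approximation.}
Define
\begin{equation*}
\epsilon_n=\sup_{t\leq t_*}\inf_{p\in\PP_n}\sup_s|u_t(s)-p(s)|e^{-\kappa|s|}.
\end{equation*}
We claim that
\begin{equation}
|\nu_{t_*}(f)-P_{t_*}(f)|\leq Cn^CG\epsilon_n.
\label{eq:reduction}
\end{equation}
Differentiating $\nu_t(u_t)$, we see that the error equals
\begin{equation*}
(\nu_0-P_0)(u_0)+\int_0^{t_*}(\dot\nu_t-L_t^*\nu_t)(u_t)\,dt.
\end{equation*}
Both signed measures annihilate $\PP_n$. So it suffices to bound $P_0$, $\nu_0$, $\dot\nu_t$ and $L_t^*\nu_t$ by $Cn^CG$ in the norm $\|\nu\|_*=\sum_s|\nu(s)|e^{\kappa|s|}$. Clearly, $\|P_0\|_*\leq e^{\kappa\Omega}\leq G$.

Let $w\in\PP_{n+2}$. By (\ref{eq:point}), $|w\pi|\leq Cn^C\|w\|\eta^qe^{-2\kappa|s|}$. Hence
\begin{equation}
\|w\pi\|_*\leq Cn^C\|w\|,
\label{eq:star}
\end{equation}
which settles $\nu_0$. The part of the sum (\ref{eq:star}) over a face $\{s_i=0\}$ is at most $C\eta n^C\|w\|$. The same bound holds for $\|\Delta_i(w\pi)\|_*$, because $\Delta_i(w\pi)=(\rho_i\Delta_iw-(1-\rho_i)w)\pi$. Summation by parts now gives
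\begin{equation}
|(w\pi)(\Delta_i\varphi)|\leq C\eta n^C\|w\|
\label{eq:parts}
\end{equation}
whenever $|\varphi|\leq e^{\kappa|s|}$. By (\ref{eq:inverse}), the bound (\ref{eq:parts}) also holds whenever $\varphi\in\PP_n$ and $\|\varphi\|\leq1$.

Since $a_j$ vanishes unless $s\geq\gamma_j^-$,
\begin{equation*}
\nu(L\varphi)=\sum_j(w_j\pi)\left(\varphi(\cdot+\gamma_j^+)-\varphi(\cdot+\gamma_j^-)\right),
\end{equation*}
where $w_j(s)=\rho^{\gamma_j^-}(a_jv)(s+\gamma_j^-)$. From (\ref{eq:inverse}) and $\eta\Omega\geq1/R$, we get $\|w_j\|\leq C\Omega n^C\|v\|$. Each difference above is a sum of boundedly many terms $\pm\Delta_i\varphi(\cdot+\beta)$, with $\beta\geq0$ bounded. Such a shift costs a factor of at most $Cn^C$ for either kind of $\varphi$. As $\eta\Omega\leq n$, (\ref{eq:parts}) yields
\begin{equation*}
|\nu(L\varphi)|\leq Cn^C\|v\|
\end{equation*}
for both kinds of $\varphi$. The first kind gives the required bound on $L^*\nu$.

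Finally, $\dot\nu=(\dot v+w)\pi$, where $w=v\dot\pi/\pi\in\PP_{n+1}$ satisfies $\|w\|\leq Cn\|v\|$. Testing (\ref{eq:galerkin}) with the second kind of $\varphi$ gives $\|\dot v\|\leq Cn^C\|v\|$. Then (\ref{eq:star}) bounds $\dot\nu$, and (\ref{eq:reduction}) follows.

\medskip\noindent\emph{Step 4: Approximation on a bounded set.}
In Steps 4 and 5, $\theta\geq1$ is a free parameter and nothing depends on $R$. The Newton interpolant $I_mu=\sum_{|\beta|\leq m}\Delta^\beta u(0)\binom s\beta$ agrees with $u$ on $\{|s|\leq m\}$. Since $\sum_{|\beta|\leq m}\binom s\beta\leq\binom{|s|+m}m$, the bound (\ref{eq:ugrowth}) gives
\begin{equation}
|I_mu_t(s)|\leq C_0(1+m)^d\left(2e(1+|s|/m)\right)^m.
\label{eq:newton}
\end{equation}

\begin{lemma}
\label{lem:local}
Given $\Lambda,R_1\geq1$, there is a $C_2$ with the following property. Let $\theta,\Omega\geq1$, $t\leq t_*$, and $N=R_1\max\{\Omega,\theta\}$. Then some polynomial $p$ of degree at most $C_2\theta$ satisfies
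\begin{align*}
|u_t(s)-p(s)|&\leq e^{-\Lambda\theta}&&\text{for }|s|\leq N,\\
|p(s)|&\leq\left(C_2(1+|s|/N)\right)^{C_2\theta}&&\text{for all }s.
\end{align*}
\end{lemma}

\emph{Proof.} Let $\delta\in(0,1]$ be a constant, to be fixed below. If $\theta\geq\delta\Omega$, then $N\leq R_1\theta/\delta$, and we take $p=I_{\lfloor N\rfloor}u_t$. Assume therefore that $\theta<\delta\Omega$, so that $N=R_1\Omega$. We iterate a short-time expansion and restart it with an a priori bound, a device familiar from mean-field hierarchies \cite{spohn}.

Write $p=\sum_\beta p_\beta\,\Omega^{-|\beta|}(s)_\beta$, and define
\begin{equation*}
[p]=\sum_\beta|p_\beta|r^{|\beta|},\qquad|p|_N=\max_{|s|\leq N}|p(s)|.
\end{equation*}
There are constants $r\geq1$ and $C_3\geq1$ such that, for $p\in\PP_k$ and $1\leq k\leq\Omega/2$,
\begin{gather}
|U_{t',t''}p|_N\leq2[p],\label{eq:a}\\
[L_{t'}p]\leq C_3k[p],\label{eq:b}\\
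[p]\leq C_3^k|p|_N.\label{eq:c}
\end{gather}
For (\ref{eq:a}), note that
\begin{equation*}
|p(s)|\leq[p]\max\left\{1,\frac{|s|}{r\Omega}\right\}^k\leq[p]\left(1+e^{|s|/r-\Omega}\right).
\end{equation*}
By (\ref{eq:exp}) and Jensen's inequality, the last exponential has conditional mean at most one if $r$ is large in terms of $R_1$.

For (\ref{eq:b}), we use the Poisson representation \cite{gardiner}. It identifies $p$ with its mean under independent Poisson counts with means $\Omega x_i$, namely with $\sum_\beta p_\beta x^\beta$. Under this identification,
\begin{equation}
L_t=\sum_jk_j\Omega\,x^{\gamma_j^-}\left[\Big(1+\frac\partial\Omega\Big)^{\gamma_j^+}-\Big(1+\frac\partial\Omega\Big)^{\gamma_j^-}\right].
\label{eq:poisson}
\end{equation}
This is a bounded combination of the operators $\Omega^{1-|\beta|}x^{\gamma_j^-}\partial^\beta$ with $|\beta|\geq1$. On $\PP_k$, each of them increases $[\cdot]$ by a factor of at most $r^2k$.

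For (\ref{eq:c}), average $p$ over the multinomial distribution with $\lfloor\Omega\rfloor$ trials and cell probabilities $z_1,\dots,z_q,1-|z|$. The result is the polynomial $\sum_\beta p_\beta\Omega^{-|\beta|}(\lfloor\Omega\rfloor)_{|\beta|}z^\beta$, which is bounded by $|p|_N$ on $[0,1/q]^q$. Expand it in the Chebyshev polynomials of this cube. It follows that the moduli of its coefficients sum to at most $|p|_N$ times the $k$-th power of a constant. Since $\Omega^{-l}(\lfloor\Omega\rfloor)_l\geq2^{-l}$ for $l\leq\Omega/2$, we obtain (\ref{eq:c}).

Now divide $[t,t_*]$ into $H=\lceil8C_3T\rceil$ equal steps, $t_*=t_0\geq\dots\geq t_H=t$. Let $B$ be a positive integer, $d_0=\lceil\Lambda\theta\rceil+d$, and $d_{i+1}=(B+1)d_i$. Once $B$ is chosen, we fix $\delta$ so that $d_H\leq\Omega/2$. Set $p^0=f$ and, with $\ell=Bd_i$,
\begin{equation*}
p^{i+1}=\sum_{l<\ell}\ \int_{t_{i+1}<\tau_1<\dots<\tau_l<t_i}L_{\tau_1}\cdots L_{\tau_l}p^i\,d\tau.
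\end{equation*}
The term $l=0$ is $p^i$, and $p^{i+1}\in\PP_{d_{i+1}}$. For $t'\leq t_{i+1}$, applying Dynkin's formula $\ell$ times gives
\begin{equation*}
U_{t',t_i}p^i-U_{t',t_{i+1}}p^{i+1}=\int U_{t',\tau_1}L_{\tau_1}\cdots L_{\tau_\ell}p^i\,d\tau,
\end{equation*}
where the integral is over the corresponding $\ell$-simplex. By (\ref{eq:a})--(\ref{eq:c}), the $|\cdot|_N$ norm of this difference is at most
\begin{equation}
2\binom{d_i+\ell-1}\ell8^{-\ell}[p^i]\leq2\left(2C_34^{-B}\right)^{d_i}|p^i|_N.
\label{eq:step}
\end{equation}
Let $C_4=1+C_0(1+R_1)^d$. Choose $B$ so that $2C_4(2C_34^{-B})^k\leq e^{-k}/H$ for all $k\geq1$. The function $u_{t_i}-p^i$ is the sum of the first $i$ differences, taken at $t'=t_i$. Hence (\ref{eq:step}) and (\ref{eq:ugrowth}) show, by induction on $i$, that
\begin{equation*}
|u_{t_i}-p^i|_N\leq e^{-d_0},\qquad|p^i|_N\leq C_4.
\end{equation*}
Take $p=p^H$. Its degree $d_H$ is at most a constant times $\theta$, and $|p(s)|\leq C_4C_3^{d_H}(1+|s|/\Omega)^{d_H}$ by (\ref{eq:c}). \hfill$\blacksquare$

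\medskip\noindent\emph{Step 5: Approximation on the whole state space.}

\begin{lemma}
\label{lem:global}
Given $\Lambda\geq1$, there are $R_0\geq1$ and $C_5$ with the following property. Let $\theta,\Omega\geq1$, $t\leq t_*$, and $\kappa=(\hm/4)\min\{1,\theta/\Omega\}$. Then some polynomial of degree at most $R_0\theta$ differs from $u_t$ by at most $C_5e^{-\Lambda\theta}e^{\kappa|s|}$ at every $s$.
\end{lemma}

\emph{Proof.} Take $p$ and $N$ from Lemma \ref{lem:local} with $R_1=\max\{1,32\Lambda/\hm\}$, and put $y=|s|/N$. Then $\kappa N\geq8\Lambda\theta$. Since $\kappa\Omega\geq\hm/4$, (\ref{eq:ugrowth}) gives $|u_t|\leq C_6e^{\kappa|s|/2}$. For $m=C_7\theta$, define the cutoff
\begin{equation*}
\chi=e^{-my}\sum_{l\leq m/2}\frac{(my)^l}{l!}\in[0,1].
\end{equation*}
Chernoff's bounds for the Poisson distribution give
\begin{align*}
1-\chi&\leq2^{-m/2}e^{my}\leq e^{-m/12}&&\text{for }y\leq1/4,\\
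\chi&\leq2^{m/2}e^{-my/2}\leq e^{-my/12}&&\text{for }y\geq1.
\end{align*}
Choose $C_7\geq12\Lambda$ so large that $\chi|p|\leq1$ for $y\geq1$. If $y\leq1/4$, then $|u_t-\chi p|\leq e^{-\Lambda\theta}(1+|u_t|)$. If $y>1/4$, then $|u_t-\chi p|\leq1+|u_t|$ and $\kappa|s|/2\geq\Lambda\theta$. In both cases,
\begin{equation}
|u_t-\chi p|\leq(1+C_6)e^{-\Lambda\theta}e^{\kappa|s|}.
\label{eq:cut}
\end{equation}

Next, $\chi p=e^{-my}\tilde p$, where $\tilde p$ is a polynomial of degree at most $(C_2+C_7)\theta$. It satisfies
\begin{equation*}
|\tilde p|\leq e^m(1+y)^{m/2}|p|\leq e^{C_8\theta+\theta y}\leq e^{C_8\theta}e^{\kappa|s|/2}.
\end{equation*}
Let $z=m/(m+\kappa N)$, so that $z\leq e^{-1/(1+C_7)}$. The Laguerre polynomials $\mathcal L_l$ satisfy $|\mathcal L_l(\xi)|\leq e^{\xi/2}$ for $\xi\geq0$, and their generating function gives \cite{szego}
\begin{equation*}
e^{-my}=(1-z)\sum_{l\geq0}z^l\mathcal L_l(\kappa|s|).
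\end{equation*}
The sum $\psi$ of the first $\ell$ terms therefore has error at most $z^\ell e^{\kappa|s|/2}$. With $\ell=\lceil(1+C_7)(C_8+\Lambda)\theta\rceil$, we get $|\chi p-\psi\tilde p|\leq e^{-\Lambda\theta}e^{\kappa|s|}$. By (\ref{eq:cut}), $\psi\tilde p$ is the required polynomial. \hfill$\blacksquare$

\medskip\noindent\emph{Step 6: Choice of the constants.}
If $\Omega\geq R$, then $n/(\eta\Omega)=\max\{R,n/\Omega\}\leq R+\theta$. Hence (\ref{eq:G}) gives $G\leq Ce^{\Lambda_0\theta}$, where $\Lambda_0$ does not depend on $R$. Let $R_0$ be given by Lemma \ref{lem:global} for $\Lambda=\Lambda_0+2$, and let $R\geq R_0$. We apply (\ref{eq:reduction}) in three cases.

Suppose $n<R^2$. Then $G\leq C$, and $\epsilon_n\leq C$ by (\ref{eq:ugrowth}) with $p=0$. So the error is bounded by a constant.

Suppose $n\geq R^2$ and $\Omega\geq R$. Then $\theta\geq1$ and $R_0\theta\leq n$, so that $\epsilon_n\leq C_5e^{-\Lambda\theta}$. The error is at most $Cn^Ce^{-2n/R}$.

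Suppose $n\geq R^2$ and $\Omega<R$. Then $\eta=1$, and $\hm\geq20+64qJT$ by (\ref{eq:cases}). Thus $G\leq Ce^{16qJTn}$ and $\kappa\geq5+16qJT$. The function $u_t-I_nu_t$ vanishes for $|s|\leq n$. By (\ref{eq:newton}), its modulus is at most $Cn^de^{3|s|}$ for $|s|>n$. Hence $\epsilon_n\leq Cn^de^{-(\kappa-3)n}$, and the error is at most $Cn^Ce^{-2n}$.

In each case the error is at most $Ce^{-n/R}$, uniformly in $t_*$. This proves the theorem.

\subsection*{Proof of Theorem \ref{thm:nogo}}

We begin with $\mathcal N$. Here $C$ denotes absolute constants, and polynomials are written in the representation (\ref{eq:poisson}). The generators of the autocatalysis, conversion and flow modes are $F_{ij}+\Omega^{-1}Q_{ij}$, $B_{ij}$ and $Z_i$, where
\begin{align*}
F_{ij}&=x_ix_j(\partial_i-\partial_j),&Q_{ij}&=x_ix_j\partial_i(\partial_i-\partial_j),\\
B_{ij}&=x_i(\partial_j-\partial_i),&Z_i&=\partial_i-\textstyle\sum_lx_l\partial_l.
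\end{align*}
A time-invariant affine MCF is a linear projection $\Pi$ of $\PP_{n+1}$ onto $\PP_n$. The closed generators on $\PP_n$ are $\Gamma_{ij}=\Pi F_{ij}+\Omega^{-1}Q_{ij}$, $B_{ij}$ and $Z_i$. Suppose that a schedule uses the closed generators $\Gamma_1,\dots,\Gamma_l$ for durations $\tau_1,\dots,\tau_l$. The closed value of $\EE[S_1]/\Omega$ is then the function
\begin{equation}
e^{\tau_1\Gamma_1}\cdots e^{\tau_l\Gamma_l}x_1\in\PP_n
\label{eq:word}
\end{equation}
of the initial state.

Assume that $\mathcal E_\phi(T)=O(e^{\omega T})$ for some $\omega\in(0,1]$, and that $\Omega>n$. We will show that
\begin{equation}
1\leq n^C(\omega+1/\Omega).
\label{eq:goal}
\end{equation}
This fails for $\omega=n^{-c_0}$ and $\Omega\geq n^{c_0}$ when $c_0=C+2$, which gives the first assertion.

\medskip\noindent\emph{Step 1: An almost invariant inner product.}
Multiply each element (\ref{eq:word}) by $\pm e^{-\omega(\tau_1+\dots+\tau_l)}$, and let $\mathcal B$ be the closed convex hull of the results, as in the construction of extremal norms \cite{rota}. An element of $\PP_n$ is determined by its values at the admissible initial states, so $\mathcal B$ is bounded. It is a convex body in its span $V$, which is invariant under all closed generators. Let $D=\dim V\leq(n+1)^3$. For each closed generator $\Gamma$, the operator $Y=(\Gamma-\omega I)|_V$ satisfies $e^{\tau Y}\mathcal B\subset\mathcal B$ for $\tau\geq0$.

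Choose coordinates on $V$ in which the uniform distribution on $\mathcal B$ has covariance $I$, and use the Euclidean inner product of these coordinates. Comparing the volumes of $e^{\tau Y}\mathcal B$ and $\mathcal B$ gives $\tr Y\leq0$. Comparing the integrals of $yy^T$ over these sets gives
\begin{equation*}
e^{\tau\tr Y}e^{\tau Y}e^{\tau Y^T}\preceq I.
\end{equation*}
Differentiating at $\tau=0$, we get $Y+Y^T\preceq|\tr Y|\,I$. The eigenvalues of $Y+Y^T$ sum to $-2|\tr Y|$, and so
\begin{equation}
\|Y+Y^T\|\leq(D+1)|\tr Y|.
\label{eq:trace}
\end{equation}

Since $F_{ij}=-F_{ji}$, the closure cancels from the sum
\begin{equation*}
\Gamma_{ij}+\Gamma_{ji}=\Omega^{-1}x_ix_j(\partial_i-\partial_j)^2.
\end{equation*}
The eigenvalues of this operator on $\PP_n$, and hence on $V$, have modulus at most $4n^2/\Omega$. The traces of the two corresponding operators $Y$ are nonpositive, so each has modulus at most $D(2\omega+4n^2/\Omega)$. By (\ref{eq:trace}), on $V$,
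\begin{equation}
\|\Gamma_{ij}+\Gamma_{ij}^T\|\leq n^C(\omega+1/\Omega).
\label{eq:skew}
\end{equation}

\medskip\noindent\emph{Step 2: Comparison of monomials.}
We have
\begin{equation}
\begin{aligned}
(B_{ij}+\alpha_i)x^\alpha&=\alpha_jx^{\alpha+e_i-e_j},\\
(Z_i+|\alpha|)x^\alpha&=\alpha_ix^{\alpha-e_i}.
\end{aligned}
\label{eq:moves}
\end{equation}
So if $\Gamma$ is $B_{ij}$ or $Z_i$, its eigenvalues are real and lie in $[-n,0]$. Then $\tr\Gamma^2\geq0$ on $V$, and (\ref{eq:trace}) bounds the Frobenius norm:
\begin{equation*}
\|\Gamma\|_F^2=\tfrac12\|\Gamma+\Gamma^T\|_F^2-\tr\Gamma^2\leq n^C.
\end{equation*}
Let $g=x_1x_2x_3$. As $n\geq3$, we have $g=\Gamma_{23}\Gamma_{12}x_1\in V$. Each monomial of degree two or three is reached from $g$ by at most two of the moves (\ref{eq:moves}). Hence it lies in $V$ and has norm at most $n^C\|g\|$. The operators $Q_{ij}$ preserve the degree of a form. Together with (\ref{eq:skew}), this gives
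\begin{equation}
\left|\langle\Pi F_{ij}u,v\rangle+\langle u,\Pi F_{ij}v\rangle\right|\leq n^C\Big(\omega+\frac1\Omega\Big)\|g\|^2
\label{eq:ibp}
\end{equation}
for all quadratic or cubic forms $u,v$ with coefficients in $[-1,1]$.

\medskip\noindent\emph{Step 3: An algebraic obstruction.}
Define
\begin{align*}
u_2&=-\tfrac12x_2^2,&v_2&=-x_1x_2^2-\tfrac12x_2x_3^2,\\
u_3&=-(x_1+x_2+\tfrac12x_3)x_3,&v_3&=x_1x_3^2+\tfrac12x_2^2x_3.
\end{align*}
Differentiation shows that
\begin{gather*}
F_{23}(u_2+u_3)=g,\qquad F_{13}u_2=F_{12}u_3=0,\\
F_{23}g=F_{13}v_2=F_{12}v_3=(x_3-x_2)g.
\end{gather*}
We apply (\ref{eq:ibp}) four times, writing $\approx$ for equality up to the errors that it allows:
\begin{align*}
\|g\|^2&=\langle F_{23}u_2,g\rangle+\langle F_{23}u_3,g\rangle\\
&\approx-\langle u_2,\Pi F_{23}g\rangle-\langle u_3,\Pi F_{23}g\rangle\\
&=-\langle u_2,\Pi F_{13}v_2\rangle-\langle u_3,\Pi F_{12}v_3\rangle\\
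&\approx\langle F_{13}u_2,v_2\rangle+\langle F_{12}u_3,v_3\rangle=0.
\end{align*}
Since $g\neq0$, this proves (\ref{eq:goal}).

\medskip\noindent\emph{Step 4: The network $\mathcal N_0$.}
Here we identify polynomials that agree on $\{|s|=\Omega\}$. The generators of the remaining modes act on the quotient spaces, $\Pi$ is a projection between these spaces, and the eigenvalue bounds pass to quotients. In (\ref{eq:ibp}) and Step 3, we apply $F_{ij}$ and $Q_{ij}$ to the displayed forms and then take classes. The class of $g$ is nonzero. The operators $Z_i$ were used only to bound quadratic monomials by cubic ones. This now follows from the relation
\begin{equation*}
(x_1+x_2+x_3)x^\alpha=(1-|\alpha|/\Omega)x^\alpha,
\end{equation*}
which holds in the quotient. The rest of the argument is unchanged.

It remains to construct the nonlinear MCF. The vectors $E_n$ of all distributions on the finite state space form a polytope $\mathcal M$, whose vertices come from point masses. Triangulate $\mathcal M$ using its vertices. Barycentric coordinates give a continuous piecewise affine map $E\mapsto P(E)$, where $P(E)$ is a distribution with moments $E$. Let $\phi(E)$ be the vector of $(n+1)$-th moments of $P(E)$. For small $\tau$, $P(E)+\tau L_t^*P(E)$ is again a distribution, so the Euler polygons of (\ref{eq:closed}) stay in $\mathcal M$. The vector field is Lipschitz, so they converge to the solution, which therefore stays in $\mathcal M$. Both the true and the closed mean concentration then lie in $[0,1]$.

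\subsection*{Proof of Proposition \ref{prop:lower}}

As in \cite{rmc}, we compare two distributions with the same first $n$ moments. Let $\Omega$ be a multiple of $n+1$. Place mass $2^{-n}\binom{n+1}l$ at $l\Omega/(n+1)$, once for the even and once for the odd $l\in\{0,\dots,n+1\}$. By \cite{kurtz}, the mean concentration at time $1$, from the initial concentration $x$, tends to $x/(1+x)$ as $\Omega\to\infty$. The gap between the two means is thus, in the limit, $2^{-n}$ times an $(n+1)$-th difference of this function:
\begin{equation*}
\frac{2^{-n}(n+1)!\,(n+1)^{-n-1}}{\prod_{l=1}^{n+1}\left(1+\frac l{n+1}\right)}\geq2(4e)^{-n-1}.
\end{equation*}
The estimate is the same for both distributions, so it misses one mean by at least half the gap.

\subsection*{Proof of Proposition \ref{prop:normal}}

Put $x=2S_1/\Omega$ and $y=2S_2/\Omega$, and rescale time by a factor of two. Then $\frac d{dt}\EE[x^ky]=-\EE[x^{k+1}y]$. The joint cumulant of $y$ and $n$ copies of $x$ is $\EE[y\,\Theta_n(x)]$, where the Euler polynomials $\Theta_n$ are defined by
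\begin{equation*}
\sum_n\Theta_n(x)\frac{\xi^n}{n!}=\frac{2e^{\xi x}}{1+e^\xi}.
\end{equation*}
So the closed values of $\EE[y\,p(x)]$ define a functional $\ell_t$ on $\mathbb C[x]/(\Theta_n)$, with $\ell_t(p)=\ell_0(e^{-tx}p)$.

Moving Cauchy's contour to $|\xi|=2\pi$ gives, for real $x$,
\begin{equation*}
\frac{\pi^{n+1}}{4\,n!}\Theta_n(x)=\sin\left(\pi x-\frac{n\pi}2\right)+O\left(2^{-n}e^{2\pi|x|}\right).
\end{equation*}
Hence, for large odd $n$, we have $|\Theta_n(0)|\geq n!\,C^{-n}$, and $\Theta_n$ has a zero $z_1\in[-n/10,-n/20]$. The coefficient of $x^{n-k}$ in $\Theta_n$ is $\binom nk\Theta_k(0)=O(n^k)$, so all zeros $z_1,\dots,z_n$ are $O(n)$. Let $p=\Theta_n/(x-z_1)$. As $\Theta_n(1)=-\Theta_n(0)$,
\begin{equation*}
|\ell_0(p)|=\frac{|\Theta_n(0)|}{2|z_1|(1+|z_1|)}\geq n!\,C^{-n}.
\end{equation*}
Choose $\tau=1/(Cn)\leq1/n$ with $\tau|z_k|\leq1/2$ for all $k$, and write
\begin{equation*}
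\prod_{k\geq2}\left(e^{-\tau x}-e^{-\tau z_k}\right)=\psi(x)p(x).
\end{equation*}
Then $\psi$ is entire, $|\psi(z_1)|\geq(\tau/2)^{n-1}$, and
\begin{equation*}
|\ell_t(\psi p)|=e^{-tz_1}|\psi(z_1)\ell_0(p)|\geq C^{-n}e^{tn/20}.
\end{equation*}
Expanding the product shows that $\ell_t(\psi p)$ is a combination of the closed means $\ell_{t+l\tau}(1)$, $0\leq l<n$, whose coefficients have moduli summing to at most $3^n$. For a sufficiently large constant $t$, one of these means exceeds $4^n$ in modulus, while the true mean of $y$ lies in $[0,1]$.

\end{document}
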